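# Maximum likelihood estimation of path-dependent McKean-Vlasov equations whose drift is monotone in the parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work concerns the maximum likelihood estimator for path-dependent McKean-Vlasov equations whose drift is only continuous and monotone in the parameter. First, we prove a maximal inequality for monotone families of Itô integrals. Second, we show that the estimator exists if the drift is Hölder continuous in the path with exponent larger than $1/3$. Third, we determine how much information it needs when the true equation is stable. For Lipschitz drifts the threshold is $\sqrt T$ for consistency and $\sqrt{T\log\log T}$ for strong consistency, and a nondegenerate parameter is estimated at the rate $T^{-1/4}$. Finally, examples show that all these results are sharp, and that without stability even linear growth of the information does not give consistency.

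## 1. Introduction

McKean-Vlasov stochastic differential equations (MVSDEs) have coefficients that depend on the law of the solution. Their parameter estimation has been studied by Wen et al. [18], Della Maestra and Hoffmann [4], Sharrock et al. [16] and Genon-Catalot and Larédo [5], among others. These works treat coefficients that depend on the present state.

Liu and Qiao [10] allowed the coefficients to depend on the whole past. In one dimension, with unit diffusion coefficient and initial value zero, their equation is
$$dX_t=b(\theta,X_{t\wedge\cdot},\mu_t)\,dt+dW_t,\qquad X_0=0, \tag{1.1}$$
where $\mu_t$ is the law of $X_t$. Let $\theta_0$ be the true parameter and set
$$\Gamma_t(\theta)=b(\theta,X_{t\wedge\cdot},\mu_t)-b(\theta_0,X_{t\wedge\cdot},\mu_t),\qquad I_T(\theta)=\int_0^T\Gamma_t(\theta)^2dt .$$
We call $I_T(\theta)$ the information. The estimator $\theta_T$ of [10] maximizes
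$$l_T(\theta)=\int_0^T\Gamma_t(\theta)\,dW_t-\tfrac12I_T(\theta), \tag{1.2}$$
the log-likelihood ratio with the flow $(\mu_t)$ frozen at its true value.

The hypotheses of [10] have an unusual feature. The drift has a modulus of continuity in the path, but in the scalar $\theta$ it is only continuous and one-to-one, hence monotone. Strong consistency is stated in [10, Theorem 3.1]. The argument takes for granted that $l_T$ is continuous and that $I_T\to\infty$, and it produces a local maximum near $\theta_0$. This suggests a question: *can regularity in the path take the place of regularity in the parameter, and how much information does the global maximizer then need?*

The known tools do not answer it. Uniform estimates for parameter-dependent martingales [3, 7, 12], and consistency theorems for stochastic regression [6, 17], assume a quantitative modulus in $\theta$ or an entropy bound. Monotonicity alone is not enough, because threshold functions violate the uniform martingale law of large numbers [9, 13]. Block, Rakhlin and Shetty [1] overcome this when the covariates have bounded conditional densities with respect to a fixed measure. That condition fails when the covariate is the whole past.

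In this paper we answer the question for Eq.(1.1). Let $b$ be $\alpha$-Hölder in the path for the uniform norm, and put
$$\nu=\frac{1+\alpha}{1+3\alpha},\qquad \varphi(T)=T^\nu(\log\log T)^{1-\nu}.$$

- If $\alpha>1/3$, then $l_T$ is continuous and $\theta_T$ exists. For $\alpha=1/3$ the likelihood can be almost surely unbounded, with a drift satisfying all the hypotheses of [10].
- If moreover the true equation is stable, then $I_T(\theta_T)$ is $O(T^\nu)$ in probability and $O(\varphi(T))$ almost surely. These are the exact thresholds for consistency and strong consistency. The corresponding rate $T^{-\alpha/(1+3\alpha)}$ is also exact. No ergodicity is assumed.
- Without stability, there is a bounded Lipschitz drift with $\partial_\theta b\ge\eta>0$ for which $\theta_T$ eventually stays away from $\theta_0$. So [10, Theorem 3.1] fails for the global maximizer even if the information grows linearly.

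The positive results are for a scalar parameter and additive noise. We do not treat path-dependent diffusion coefficients.

The main step is an isoperimetric estimate on Wiener space, which yields small deterministic nets for a random metric on the parameter set. A Brunn-Minkowski comparison of this kind is used for padded partitions of finite-dimensional normed spaces by Naor [11, Section 2.6]. The subsequent chaining and peeling are standard. Our examples start from the binary search over thresholds in [9, 13], which has to be made continuous in the path.

Section 2 contains the maximal inequality. Existence is proved in Section 3 and consistency in Section 4. Section 5 gives three examples.

Throughout, $C$ and $c$ are positive constants that may vary from line to line.

## 2. The maximal inequality for monotone families of Itô integrals

In this section we work with Brownian motion alone. Let $C_T$ be the space of continuous functions on $[0,T]$ vanishing at $0$. Write $\|w\|_t=\sup_{s\le t}|w(s)|$, and let $\gamma$ be the Wiener measure on $C_1$.

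We use two classical facts. By Borell [2], if $A,A'$ are nonempty Borel sets, $0<\lambda<1$, and a Borel set $E$ contains $(1-\lambda)A+\lambda A'$, then
$$\gamma(E)\ge\gamma(A)^{1-\lambda}\gamma(A')^\lambda. \tag{2.1}$$
By [14, Chapter IV], a continuous local martingale $M$ with $M_0=0$ satisfies
$$\mathbb P\big(\|M\|_1>y,\ \langle M\rangle_1\le r^2\big)\le 2e^{-y^2/(2r^2)}. \tag{2.2}$$

**Lemma 2.1.** *Let $h,\varepsilon>0$ and $N\ge1$. Let $A_1,\dots,A_n\subset C_1$ be Borel sets with $\gamma(A_i)\le e^{-h}$. Suppose that no point lies in more than $N$ of their open $\varepsilon$-neighbourhoods $A_i^\varepsilon$. Then, with absolute constants,*
$$\gamma\Big(\bigcup_iA_i\Big)\le CN\exp\big(-c\min\{h,\varepsilon h^{3/2}\}\big).$$

*Proof.* **Step 1.** For each integer $k\ge0$ we partition a set of full measure into countably many convex Borel cells $Q$ with
$$\operatorname{diam}Q\le K_02^{-k/2},\qquad\sum_Q\gamma(Q)^{1/2}\le\exp(K_02^k), \tag{2.3}$$
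where $K_0$ is absolute.

Use the Schauder expansion $w=\sum_{l\ge0}\sum_i\zeta_{l,i}(w)e_{l,i}$. Level $l$ has at most $2^l$ terms, and $\|\sum_iz_ie_{l,i}\|_1\le2^{-l/2}\max_i|z_i|$. The linear functionals $\zeta_{l,i}$ are independent standard normal variables under $\gamma$.

Put $s_l=2^{l-k}$ for $l\le k$ and $s_l=2^{(l-k)/4}$ for $l>k$. Divide the axis of $\zeta_{l,i}$ into intervals of length $s_l$, one of them centred at $0$. The cells are the products of such intervals in which all but finitely many are central. They have full measure by the Borel-Cantelli lemma. Their diameters are at most $\sum_l2^{-l/2}s_l\le C2^{-k/2}$.

Let $\Sigma(s)$ be the sum of the square roots of the normal probabilities of the intervals of length $s$. Then $\Sigma(s)\le Cs^{-1/2}$ for $s\le1$, and $\Sigma(s)\le1+Ce^{-s^2/16}$ for $s\ge1$. Hence
$$\log\sum_Q\gamma(Q)^{1/2}\le\sum_{l\le k}2^l(C+k-l)+C\sum_{l>k}2^le^{-2^{(l-k)/2}/16}\le C2^k .$$

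**Step 2.** We expand the sets $A_i$ inside the cells.

We may assume $h\ge8K_0$. Take the largest $k$ with $8K_02^k\le h$. The cells have diameter at most $K_1h^{-1/2}$, with $K_1$ absolute. By (2.3), those with $\gamma(Q)<e^{-h/2}$ have total measure at most $e^{-h/4}e^{h/8}=e^{-h/8}$.

Let $Q$ be any other cell, and put $\lambda=\frac12\min\{1,\varepsilon h^{1/2}/K_1\}$. Then $(1-\lambda)(A_i\cap Q)+\lambda Q\subset A_i^\varepsilon\cap Q$. Since $\gamma(Q)\ge e^{h/2}\gamma(A_i\cap Q)$, (2.1) gives
$$\gamma(A_i\cap Q)\le e^{-\lambda h/2}\gamma(A_i^\varepsilon\cap Q).$$
Summing over $i$ and $Q$, we get $\gamma(\bigcup_iA_i)\le e^{-h/8}+Ne^{-\lambda h/2}$. ∎

From now on $\Theta$ is a compact interval containing $\theta_0$.

**Theorem 2.2.** *Let $1/3<\alpha\le1$ and $\Lambda>0$. Let $g:\Theta\times[0,T]\times C_T\to\mathbb R$ be bounded and Borel, with $g(\theta_0,\cdot,\cdot)=0$. Suppose that $g(\cdot,t,w)$ is continuous and monotone for each $(t,w)$, and that*
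$$|g(\theta,t,w)-g(\theta,t,v)|\le\Lambda\|w-v\|_t^\alpha .$$
*Then $M_t(\theta)=\int_0^tg(\theta,s,W)dW_s$ has a version that is continuous in $(t,\theta)$. For $u>0$ it satisfies*
$$\mathbb P\Big(\sup_{\theta}\big(|M_T(\theta)|-\tfrac14\langle M(\theta)\rangle_T\big)>C\big(u+\Lambda^{\frac2{1+3\alpha}}T^\nu u^{1-\nu}\big)\Big)\le Ce^{-u}, \tag{2.4}$$
*where $C$ depends only on $\alpha$.*

*Proof.* Treating the two sides of $\theta_0$ separately, we may take $\Theta=[0,1]$ and $\theta_0=0$. By Brownian scaling we may take $T=1$, with $\Lambda$ replaced by $H=\Lambda T^{(1+\alpha)/2}$. Set
$$d_w(\theta,\vartheta)=\|g(\theta,\cdot,w)-g(\vartheta,\cdot,w)\|_{L^2[0,1]},\qquad S_w(\theta)=d_w(0,\theta).$$
The function $d_w(\theta,\vartheta)$ is continuous, and by monotonicity it increases with the interval $[\theta,\vartheta]$. For $\theta\le\vartheta$ we also have
$$d_w(\theta,\vartheta)^2\le S_w(\vartheta)^2-S_w(\theta)^2,\qquad|d_w(\theta,\vartheta)-d_v(\theta,\vartheta)|\le2H\|w-v\|_1^\alpha. \tag{2.5}$$

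**Step 1.** We construct deterministic nets.

Let $0<r\le a$ and $h>0$, and put $N=16a^2/r^2$ and $\varepsilon=(r/4H)^{1/\alpha}$. We claim that there is a set $D\supset\{0,1\}$ of at most $Ne^h+2$ points with the following property. For $w$ outside a set of measure at most $CN\exp(-c\min\{h,\varepsilon h^{3/2}\})$,
$$\theta>0,\quad S_w(\theta)<a\quad\Longrightarrow\quad d_w(\theta^-,\theta)\le r, \tag{2.6}$$
where $\theta^-$ is the largest point of $D$ strictly below $\theta$.

For $q\le q'$ consider the open set
$$A(q,q')=\{w:\ d_w(q,\vartheta)>r\text{ and }S_w(\vartheta)<a\text{ for some }\vartheta\in[q,q']\}.$$
It is empty for $q'=q$, and it is increasing and left continuous in $q'$. Starting from $q_0=0$, let $q_{i+1}$ be the largest $q\in[q_i,1]$ with $\gamma(A(q_i,q))\le e^{-h}$, and stop on reaching $1$. Put $A_i=A(q_i,q_{i+1})$ and
$$A_i^*=\{w:\ d_w(q_i,\vartheta)\ge r/2\text{ and }S_w(\vartheta)\le2a\text{ for some }\vartheta\in[q_i,q_{i+1}]\}.$$
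If $w\in A_i^*$, then by (2.5) the nondecreasing function $\min\{S_w^2,4a^2\}$ increases by at least $r^2/4$ on $[q_i,q_{i+1}]$. So no $w$ lies in more than $N$ of the sets $A_i^*$.

If $q_{i+1}<1$, then $\bigcap_{q>q_{i+1}}A(q_i,q)$ has measure at least $e^{-h}$, and by compactness it lies in $A_i^*$. Hence there are at most $Ne^h$ such indices. Let $D=\{q_i\}$. Then (2.6) holds outside $\bigcup_iA_i$. By (2.5), $A_i^\varepsilon\subset A_i^*$, so Lemma 2.1 proves the claim.

**Step 2.** We chain along these nets.

Fix $\beta\in(\frac1{3\alpha},1)$ and let $\eta=3\beta-1/\alpha\in(0,2\beta)$. Given $a,h>0$, put
$$r_j=2^{-j}a,\qquad h_j=4^{\beta j}h,\qquad y_j=2r_{j-1}\sqrt{h_j}.$$
Then $\sum_{j\ge1}y_j=K_2a\sqrt h$, where $K_2$ depends only on $\beta$.

Let $D_0=\{0,1\}$. Let $D_j$ be the union of $D_{j-1}$, the net of Step 1 for $(r_j,h_j)$, and $2^{-j}\mathbb Z\cap[0,1]$. Then $|D_j|\le C4^je^{h_j}$. Adding points preserves (2.6), and $D_0$ satisfies (2.6) with $r=r_0$ for every $w$.

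A *link of level $j\ge1$* is a pair $(\theta',\theta)$ where $\theta\in D_j\setminus\{0\}$ and $\theta'$ is the largest point of $D_{j-1}$ strictly below $\theta$. Let $E_j$ be the event that some such link has $S_W(\theta)<a$ and $\|M(\theta)-M(\theta')\|_1>y_j$. Put $m=\min\{h,(a/H)^{1/\alpha}h^{3/2}\}$. Step 1 for $D_{j-1}$, together with (2.2), gives
$$\mathbb P(E_j)\le C4^j\exp(-c2^{\eta j}m)+2|D_j|e^{-2h_j}\le C4^j\exp(-c2^{\eta j}m). \tag{2.7}$$

Let $\pi_j\theta$ be the largest point of $D_j$ not exceeding $\theta$. Either $\pi_{j-1}\theta=\pi_j\theta$, or these points form a link of level $j$. For dyadic $\theta$ we have $\pi_j\theta=\theta$ eventually. Neighbours in $D_j$ form a link of level $j+1$.

First take $a>\sup|g|$ and $h=1$. By (2.7), almost surely no $E_i$ with $i>j$ occurs once $j$ is large. If two dyadic points $\theta,\vartheta$ are closer than the smallest gap of $D_j$, then $\pi_j\theta$ and $\pi_j\vartheta$ are equal or neighbours. Thus
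$$\|M(\theta)-M(\vartheta)\|_1\le3\sum_{i>j}y_i .$$
So $\theta\mapsto M(\theta)\in C_1$ is almost surely uniformly continuous on the dyadic points. Its continuous extension is a version of $M$, since $M$ is continuous in $L^2$.

**Step 3.** We prove (2.4).

For arbitrary $a$, take $h=a^2/(8K_2)^2$. Outside $\bigcup_jE_j$, summing along links gives $|M_1(\theta)|\le a^2/8$ whenever $S_W(\theta)<a$. Since $(1+3\alpha)/(2\alpha)=1/(1-\nu)$, (2.7) yields
$$\mathbb P\Big(\sup_{S_W(\theta)<a}|M_1(\theta)|>\frac{a^2}8\Big)\le Ce^{-cf(a^2)},\qquad f(x)=\min\{x,H^{-1/\alpha}x^{1/(1-\nu)}\}.$$
Here the case $f(a^2)\le1$ is covered by enlarging $C$.

Suppose that $|M_1(\theta)|>x+\frac14S_W(\theta)^2$. Let $i\ge0$ be the least integer with $S_W(\theta)^2<2^ix$. Then $|M_1(\theta)|>2^ix/8$. As $f(2^ix)\ge2^if(x)$, such a $\theta$ exists with probability at most $Ce^{-cf(x)}$. Taking $x=C(u+H^{2/(1+3\alpha)}u^{1-\nu})$ gives (2.4). ∎

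## 3. The existence of the maximum likelihood estimator

In this section we return to Eq.(1.1). Let $\mathcal C$ be the space of eventually constant continuous functions on $[0,\infty)$, with the uniform norm $\|\cdot\|$. Let $\mathcal P_2(\mathbb R)$ be the space of probability measures with finite second moment, with the Wasserstein distance $\mathbb W_2$. Let $b:\Theta\times\mathcal C\times\mathcal P_2(\mathbb R)\to\mathbb R$ be Borel. We assume:

**(A₁)** There are $\alpha\in(0,1]$ and $L>0$ such that $|b(\theta,w,\mu)-b(\theta,v,\mu)|\le L\|w-v\|^\alpha$ whenever $\|w-v\|\le1$.

**(A₂)** There is $K>0$ such that $|b(\theta,w,\mu)-b(\theta_0,w,\mu)|\le K$.

**(A₃)** For each $(w,\mu)$, the function $b(\cdot,w,\mu)$ is continuous and monotone.

Let $X$ solve Eq.(1.1) with $\theta=\theta_0$, and write $b_t(\theta,w)=b(\theta,w_{t\wedge\cdot},\mu_t)$. As usual, we require of a solution that $\int_0^Tb_t(\theta_0,X)^2dt<\infty$ a.s. for all $T$.

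**Theorem 3.1.** *Suppose that (A₁)–(A₃) hold with $\alpha>1/3$. Then $l_T(\theta)$ has a version that is continuous in $(T,\theta)$. In particular it attains its maximum on $\Theta$.*

*Proof.* The function $g(\theta,t,w)=b_t(\theta,w)-b_t(\theta_0,w)$ satisfies the assumptions of Theorem 2.2 with $\Lambda=2L+2K$. So under the Wiener measure, $\theta\mapsto\int_0^\cdot g(\theta,t,w)dw_t\in C_T$ is almost surely uniformly continuous on a fixed countable dense subset of $\Theta$.

An Itô process with unit diffusion coefficient and almost surely square integrable drift has a law on $C_T$ that is absolutely continuous with respect to the Wiener measure [8, Chapter 7]. Stochastic integrals are preserved by such a change of measure. Therefore $\int_0^\cdot\Gamma_t(\theta)dX_t$ has the same uniform continuity. Finally,
$$l_T(\theta)=\int_0^T\Gamma_t(\theta)dX_t-\int_0^T\Gamma_t(\theta)b_t(\theta_0,X)dt-\tfrac12I_T(\theta),$$
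and the last two terms are continuous by dominated convergence. The continuous extension is a version, since (1.2) is continuous in $L^2$. ∎

From now on $\theta_T$ is any measurable choice of a maximizer, for example the smallest one.

## 4. The strong consistency of the maximum likelihood estimator

In this section we let $T\to\infty$. We need one more assumption, which concerns only the true equation.

**(A₄)** There are a map $\Phi$ on continuous paths and a constant $L_0$ such that $X=\Phi(W)$ and $\|\Phi(w)-\Phi(v)\|_t\le L_0\|w-v\|_t$ for all $t\ge0$.

**Remark 4.1.** Suppose that $b(\theta_0,\cdot,\cdot)$ is Lipschitz and that $b_t(\theta_0,w)=f(t,w(t))+k(t,w)$, where
$$(f(t,x)-f(t,y))(x-y)\le-\lambda(x-y)^2,\qquad|k(t,w)-k(t,v)|\le\rho\lambda\|w-v\|_t$$
with $\lambda\ge0$ and $0\le\rho<1$. Then (A₄) holds. The case $\lambda=0$ includes null recurrent and transient equations.

Indeed, let $x,y$ be the pathwise solutions driven by $w,v$, with the flow frozen. Put $\delta=\|w-v\|_t$, $\Delta=\|x-y\|_t$ and $z=x-y-(w-v)$. On $[0,t]$ we have $z'\le0$ almost everywhere on the set where $z>\delta+\rho\Delta$, and symmetrically for $-z$. So $|z|\le\delta+\rho\Delta$, which gives $\Delta\le2\delta/(1-\rho)$.

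**Theorem 4.2.** *Suppose that (A₁)–(A₄) hold with $\alpha>1/3$. Then*
$$I_T(\theta_T)=O_{\mathbb P}(T^\nu),\qquad\limsup_{T\to\infty}\frac{I_T(\theta_T)}{\varphi(T)}\le C\quad a.s. \tag{4.1}$$
*Consequently:*

*(i) If $I_T(\theta)/T^\nu\to\infty$ in probability for each $\theta\ne\theta_0$, then $\theta_T\to\theta_0$ in probability.*

*(ii) If $I_T(\theta)/\varphi(T)\to\infty$ a.s. for each $\theta\ne\theta_0$, then $\theta_T\to\theta_0$ a.s.*

*(iii) If $|\Gamma_t(\theta)|\ge c|\theta-\theta_0|$, then $|\theta_T-\theta_0|$ is $O_{\mathbb P}(T^{-\frac\alpha{1+3\alpha}})$ and almost surely $O\big((\log\log T/T)^{\frac\alpha{1+3\alpha}}\big)$.*

*Proof.* Put $M_t(\theta)=\int_0^t\Gamma_s(\theta)dW_s$ and
$$\Psi(s,t)=\sup_\theta\Big(|M_t(\theta)-M_s(\theta)|-\tfrac14\big(I_t(\theta)-I_s(\theta)\big)\Big).$$
Since $l_T(\theta_T)\ge l_T(\theta_0)=0$, we have $I_T(\theta_T)\le4\Psi(0,T)$.

**Step 1.** We estimate $\Psi$ on a fixed interval.

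By (A₄), $\Gamma_t(\theta)=g(\theta,t,\Phi(W))$, with $g$ as in the proof of Theorem 3.1. Condition on $W_{s\wedge\cdot}$. As a functional of the Brownian motion $W_{s+\cdot}-W_s$, the integrand then satisfies the assumptions of Theorem 2.2 with $\Lambda=(2L+2K)L_0^\alpha$. Hence, uniformly in $s<t$ and $u>0$,
$$\mathbb P\big(\Psi(s,t)>C(u+(t-s)^\nu u^{1-\nu})\big)\le Ce^{-u}. \tag{4.2}$$
This proves the first part of (4.1).

**Step 2.** We treat all integer times together.

For $n\ge2$ and $0\le j\le n$, apply (4.2) with $u=j+2\log n$ to the $2^j$ dyadic subintervals of $[0,2^n]$ of generation $j$. The exceptional probabilities add up to at most $Cn^{-2}\sum_j(2/e)^j$, which is summable in $n$.

The function $\Psi$ is subadditive. For an integer $t\le2^n$, the interval $[0,t]$ is a union of these dyadic intervals, at most one from each generation. So almost surely, for large $n$,
$$\max_{t\in\mathbb N,\ t\le2^n}\Psi(0,t)\le C\sum_{j=0}^n\Big(j+2\log n+2^{(n-j)\nu}(j+2\log n)^{1-\nu}\Big)\le C\varphi(2^n).$$

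**Step 3.** We fill in the remaining times.

Let $V_k=\sup_{k\le t\le k+1}\sup_\theta|M_t(\theta)-M_k(\theta)|$. The inner supremum is a submartingale in $t$, and at $t=k+1$ it is at most $\Psi(k,k+1)+K^2/4$. By (4.2) and Doob's inequality, $\sup_k\mathbb EV_k^4<\infty$. Thus $V_k\le\sqrt k$ for all large $k$, almost surely. Since $\nu\ge1/2$, the second part of (4.1) follows.

Finally, by (A₃), $\theta_T\ge\theta_0+\delta$ implies $I_T(\theta_T)\ge I_T(\theta_0+\delta)$, and likewise on the left of $\theta_0$. This gives (i) and (ii). For (iii), use $I_T(\theta_T)\ge c^2T|\theta_T-\theta_0|^2$ and $(1-\nu)/2=\alpha/(1+3\alpha)$. ∎

## 5. Three examples

In this section we show that the preceding results are sharp. We take $\Theta=[-1,1]$ and $\theta_0=0$.

For Eq.(1.1), the hypotheses of [10] hold if $b$ is bounded, is continuous and one-to-one in $\theta$, and satisfies
$$|b(\theta,w,\mu)-b(\theta,w',\mu')|^2\le C\big(\kappa(\|w-w'\|^2)+\kappa(\mathbb W_2^2(\mu,\mu'))\big). \tag{5.1}$$
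Here $\kappa$ is continuous, concave and strictly increasing, with $\kappa(0)=0$ and $\int_{0+}dx/\kappa(x)=\infty$.

The examples share three ingredients.

**The law as a clock.** Let $B(\theta,t,w)$ be bounded and depend on $w$ only through its restriction to $[0,t]$. Suppose that $|B(0,t,w)|\le1$, and let $Y$ solve $dY_t=B(0,t,Y)dt+dW_t$ with $Y_0=0$. Put $X_t=Y_t+2t$. Its mean $\bar x(t)$ has slope between $1$ and $3$, so
$$\mathsf t(\mu)=\bar x^{-1}\Big(\Big(\int x\,\mu(dx)\Big)^+\Big)$$
is $1$-Lipschitz for $\mathbb W_2$. Define
$$b(\theta,w,\mu)=2+B\big(\theta,\mathsf t(\mu),(w(s)-2s)_{s\ge0}\big).$$
Then $X$ solves Eq.(1.1) for $\theta=0$, and $\Gamma_t(\theta)=B(\theta,t,Y)-B(0,t,Y)$. Uniform moduli of continuity of $B$ in $w$ and $t$ become moduli of $b$ in $w$ and $\mu$. It therefore suffices to construct $B$. If $B(0,\cdot,\cdot)=0$, then $Y=W$ and (A₄) holds.

**A Lipschitz binary search.** For a $0$–$1$ sequence $u$, put $z(u)=\sum_k2u_k3^{-k}\in[0,1]$. Finite strings are padded with zeros.

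**Lemma 5.1.** *There are functions $F_n:\mathbb R\times\mathbb R^{n-1}\to[0,1]$ with the following properties.*

*(i) $F_n(\theta,y)$ is smooth and nondecreasing in $\theta$. It equals $0$ for $\theta\le0$ and $1$ for $\theta\ge1$.*

*(ii) $|F_n(\theta,y)-F_n(\theta,y')|\le\max_k|y_k-y_k'|$.*

*(iii) If $u_k\le\mathbf 1_{\{y_k>0\}}$ for all $k<n$, then $F_n(z(u),y)\le u_n$. Equality holds if, in addition, $y_k\le-1$ for every $k<n$ with $u_k=0$.*

*Proof.* Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. Put $v(s)=(\mathbf 1_{\{y_k+s>0\}})_{k<n}$ and
$$F_n(\theta,y)=\int_0^1\chi\big(3^{n-1}(\theta-z(v(s)))\big)\,ds .$$
Property (i) holds because $0\le z(v(s))\le1-3^{1-n}$.

The integrand takes values in $[0,1]$ and is nonincreasing in each $y_k$. Adding $\delta$ to all the $y_k$ shifts $s$ by $\delta$, which changes the integral by at most $|\delta|$. This gives (ii).

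In (iii), $(u_k)_{k<n}\le v(s)$ coordinatewise. If the two strings are equal, the integrand is $\chi(z(u_n,u_{n+1},\dots))=u_n$. Otherwise the argument of $\chi$ is negative and the integrand vanishes. Under the additional condition the strings are equal for all $s\in[0,1]$. ∎

**Rounds.** For an interval $J=[s,s+\ell]$, put
$$\psi_J(t)=\sqrt2\sin\frac{\pi(t-s)}\ell\,\mathbf 1_J(t),\qquad\xi_J(w)=-\ell^{-1/2}\int_J\psi_J'(t)w(t)\,dt .$$
The functional $\xi_J$ is $3\ell^{-1/2}$-Lipschitz, and $\xi_J(W)=\ell^{-1/2}\int\psi_JdW$ is standard normal.

A *round* consists of $m$ consecutive intervals $J_1,\dots,J_m$ of length $\ell$, called slots, and a number $R\ge1$. Its drift is
$$G(\theta,t,w)=\sum_{n=1}^m\psi_{J_n}(t)\,F_n\Big(\theta,\big(R(\xi_{J_k}(w)-1)\big)_{k<n}\Big).$$
It takes values in $[0,\sqrt2]$, is $5/\ell$-Lipschitz in $t$, and satisfies
$$|G(\theta,t,w)-G(\theta,t,w')|\le5\min\{1,R\ell^{-1/2}\|w-w'\|_t\}. \tag{5.2}$$
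Its Itô integral is a finite sum, so it can be evaluated at a random $\theta$.

Write $\xi_n=\xi_{J_n}(W)$. The *outcome* of the round is the string $u_n=\mathbf 1_{\{\xi_n>1\}}$, $n\le m$. The round is *won* if no $\xi_n$ lies in $(1-1/R,1]$ and $\sum_nu_n\ge m/10$.

Let $\theta=z(u)$, where $u$ begins with the outcome. Lemma 5.1(iii) shows that $\int G\,dW\ge0$ at this $\theta$. If the round is won, then
$$\int G\,dW=\sqrt\ell\sum_{n\le m}u_n\xi_n,\qquad\int G^2dt=\ell\sum_{n\le m}u_n. \tag{5.3}$$

The first condition for winning has probability at least $(1-0.4/R)^m\ge e^{-m/R}$. Given that condition, the $u_n$ are independent with means greater than $0.15$. So there is an absolute $m_0$ such that
$$\mathbb P(\text{the round is won})\ge\tfrac12e^{-m/R}\qquad\text{for }m\ge m_0. \tag{5.4}$$

### 5.1. An unbounded likelihood

**Theorem 5.2.** *There is a drift satisfying the hypotheses of [10], and (A₁)–(A₄) with $\alpha=1/3$, for which $l_1$ is almost surely unbounded above on a fixed countable subset of $\Theta$.*

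*Proof.* **Step 1.** We construct the drift.

Place consecutive rounds in $[0,1]$. The $k$-th has total length $\tau_k=k^{-3/2}/3$, has $m_k\ge m_0$ slots, has $R=m_k$, and has drift $G_k$. Put $n_k=m_1+\dots+m_{k-1}$ and $a_k=\tau_k^{1/6}m_k^{-1/2}$, and define
$$B=\theta+\sum_kB_k,\qquad B_k(\theta,t,w)=a_k\sum_{v\in\{0,1\}^{n_k}}G_k\big(3^{n_k}(\theta-z(v)),t,w\big).$$
The $B_k$ live on disjoint time intervals, and $B(0,\cdot,\cdot)=0$. For a given $\theta$, at most one term of $B_k$ has its first argument in $(0,1)$, and the other terms do not depend on $w$. Since $R\ell^{-1/2}=a_k^{-3}$, (5.2) gives
$$|B_k(\theta,t,w)-B_k(\theta,t,w')|\le5a_k\min\{1,a_k^{-3}\|w-w'\|_t\}\le5\|w-w'\|_t^{1/3}.$$

We have $0\le B_k\le\bar a_k:=2^{n_k+1}a_k$. Let $L_k$ be a Lipschitz constant of $B_k$ in $t$ and in $w$, and let $\Sigma_k=2+\sum_{i\le k}L_i^2$. Choose the $m_k$ successively so large that $\bar a_k\le2^{-k}e^{-k\Sigma_{k-1}}$. Then $B$ is bounded, and (5.1) holds with
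$$\kappa(x)=x+\sum_i\min\{\bar a_i^2,L_i^2x\}.$$
For $x\ge e^{-k\Sigma_k}$ we have $\kappa(x)\le\Sigma_kx$. Hence $\int_0^1dx/\kappa(x)\ge k$ for every $k$.

**Step 2.** We bound the likelihood from below.

Let $u$ be the concatenation of the outcomes of the first $n$ rounds, and take $\theta=z(u)$. For $k\le n$, consider the term of $B_k$ with $v=(u_i)_{i\le n_k}$. Its Itô integral is nonnegative. If round $k$ is won, then by (5.3) the integral is at least
$$a_k\sqrt{\tau_k/m_k}\;m_k/10=\tau_k^{2/3}/10 .$$

Every other term of any $B_k$ equals $0$ or $a_kG_k(1,\cdot,\cdot)$, which does not depend on $w$. The Itô integrals of these terms have total absolute value at most $\sum_k\bar a_k|\int G_k(1,t,W)dW_t|$. This variable is integrable and does not depend on $n$. Since $I_1$ is bounded and $|\theta W_1|\le|W_1|$, there is a finite random variable $U$ such that, for all $n$,
$$l_1(z(u))\ge\frac1{10}\sum_{k\le n}\tau_k^{2/3}\mathbf 1_{\{\text{round }k\text{ is won}\}}-U .$$
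The rounds are independent, each is won with probability at least $1/(2e)$, and $\sum_k\tau_k^{2/3}=\infty$. So the right side tends to infinity almost surely. ∎

### 5.2. Sharpness of the thresholds and rates

**Theorem 5.3.** *Let $1/3<\alpha\le1$, and let $\phi(T)$ be either $T^\nu$ or $\varphi(T)$. For each of (a) and (b) below there are a drift and events $\Omega_k$ with the stated property. The drift is bounded, Lipschitz in $\mu$, smooth and strictly increasing in $\theta$, and satisfies (A₁)–(A₄).*

*(a) $I_T(\theta)\ge c\theta^2\phi(T)$ for large $T$, but $\theta_{2^k}>1/2$ on $\Omega_k$.*

*(b) $\partial_\theta b\ge1$ and $|\Gamma_t(\theta)|\le C|\theta|$, but $\theta_{2^k}\ge c\,(\phi(2^k)/2^k)^{1/2}$ on $\Omega_k$.*

*If $\phi(T)=T^\nu$, then $\liminf_k\mathbb P(\Omega_k)>0$. If $\phi=\varphi$, then almost surely infinitely many $\Omega_k$ occur.*

*Proof.* **Step 1.** We construct the drift.

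For all sufficiently large $k$, place a round with drift $G_k$ on $[2^{k-1},2^k]$, with
$$m_k=\lfloor\phi(2^k)/2\rfloor,\qquad\ell_k=2^{k-1}/m_k,\qquad R_k=\ell_k^{\,q},\qquad q=\frac\nu{1-\nu}=\frac{1+\alpha}{2\alpha}.$$
Then $m_k/R_k\le\frac12\phi(2^k)^{1+q}2^{-kq}$. This bound equals $\frac12$ if $\phi(T)=T^\nu$, and is at most $\frac12\log k$ if $\phi=\varphi$. By (5.4), the winning probabilities are bounded below in the first case and have divergent sum in the second. The rounds are independent.

We next choose a positive bounded Lipschitz function $e(t)$ and a strictly decreasing sequence $p_k\in(0,1]$ such that, for large $k$,
$$p_k^2V_k\le10^{-4}m_k,\qquad V_k:=\int_0^{2^k}e(t)^2dt .$$
For (a), take $p_k=\frac12+\frac1k$, and $e=c\sqrt{\phi'}$ for large $t$, with $c$ small. For (b), take $e=1$ and $p_k=10^{-2}(m_k2^{-k})^{1/2}$. Define
$$B(\theta,t,w)=\theta e(t)+\sum_k\ell_k^{-1/2}G_k\Big(\frac{\theta-p_{k+1}}{p_k-p_{k+1}},t,w\Big).$$
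Since $\alpha(q-\frac12)=\frac12$, (5.2) shows that $B$ is $\alpha$-Hölder in $w$ with constant $5$. It is bounded and Lipschitz in $t$, vanishes at $\theta=0$, and satisfies $|B|\ge|\theta|e(t)$. In case (b) we have $\ell_k^{-1/2}\le Cp_{k+1}$, so $|B|\le C|\theta|$.

**Step 2.** We locate the maximizer at time $T=2^k$.

Let $\zeta_k=V_k^{-1/2}\int_0^Te\,dW$. Let $\Omega_k$ be the event that round $k$ is won and $|\zeta_k|\le k$. By Step 1 and the Borel-Cantelli lemmas, these events have the stated probabilistic properties.

For $\theta\le p_{k+1}$ we have $B=\theta e$ on $[0,T]$, so $l_T(\theta)\le\zeta_k^2/2$. Now let $u$ be the outcome of round $k$, and put $\theta^*=p_{k+1}+(p_k-p_{k+1})z(u)$. The earlier rounds vanish at $\theta^*$. On $\Omega_k$, (5.3) and the Cauchy-Schwarz inequality give, for large $k$,
$$l_T(\theta^*)\ge\sum_nu_n(\xi_n-\tfrac12)-p_k\sqrt{V_k}\,\big(|\zeta_k|+\sqrt{m_k}\big)-\tfrac12p_k^2V_k\ge\frac{m_k}{40}>\frac{k^2}2 .$$
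Hence $\theta_T>p_{k+1}$, which proves both (a) and (b). ∎

### 5.3. Inconsistency without stability

A long round is rarely won, because some $\xi_n$ falls too close to its threshold. In the last example the true drift detects such accidents and records them in the path, so that the affected slots can be discarded.

**Theorem 5.4.** *There is a bounded drift, Lipschitz in $(w,\mu)$ uniformly in $\theta$, and smooth in $\theta$ with $\partial_\theta b\ge\eta>0$, such that almost surely $\theta_T>1/2$ for all large $T$. Here $\theta_0=0$ and $I_T(\theta)\ge\eta^2\theta^2T$.*

*Proof.* Put $A=10^4$ and $c_j=1+2^{-j}$.

**Step 1.** We construct the drift.

A block of level $0$ is a slot of length $1$. A block $Q$ of level $j\ge1$ consists of $32$ consecutive blocks of level $j-1$, its children, followed by an interval $S_Q$ of length $A^216^j$. The blocks starting at time $0$ are nested and exhaust $[0,\infty)$. Number the resulting slots $J_1,J_2,\dots$ from left to right. Each lies in one block of each level. The slot $J_n$ ends no later than
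$$n+\sum_{j\ge1}n32^{-j}A^216^j=(1+A^2)n. \tag{5.5}$$

For a slot $J$, put $Z_J(w)=A(\xi_J(w)-1)$ and $\Delta_J=|Z_J|$. For a block $Q$ of level at least $1$, let $Z_Q(w)$ be the increment of $w$ over $S_Q$. Let $\Delta_Q'$ be the minimum of $\Delta$ over the children of $Q$, and put
$$\Delta_Q=\max\{-Z_Q,\ \min\{Z_Q,\Delta_Q'\}\}.$$
Induction on the level shows that
$$\Delta_Q\ge1\quad\Longrightarrow\quad\Big|\min_{J\subset Q'\subset Q}Z_{Q'}\Big|\ge1\ \text{ for every slot }J\subset Q, \tag{5.6}$$
where $Q'$ runs over blocks. For $k<n$, put
$$y_k^n=\min\{Z_Q:\ Q\supset J_k,\ Q\not\supset J_n\}.$$
The blocks in this minimum end before $J_n$ begins. All the functionals just defined are $3A$-Lipschitz in $w$.

Let $[x]$ denote the truncation of $x$ to $[-1,1]$, and let $\eta=1/(100(1+A^2))$. Define
$$B(\theta,t,w)=\sum_{j\ge1}\ \sum_{Q\text{ of level }j}\frac{\psi_{S_Q}(t)}{\sqrt2}\big[\Delta_Q'(w)-c_j-2^{-j-1}\big]+\eta\theta+\sum_n\psi_{J_n}(t)F_n\big(2\theta-1,y^n(w)\big).$$
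The bumps live on nonoverlapping intervals of length at least $1$. So $B$ is bounded and uniformly Lipschitz in $t$ and $w$, and $\partial_\theta B\ge\eta$.

At $\theta=0$ only the first sum remains. It is bounded by $1$ and vanishes on the slots. From now on all functionals are evaluated at $Y$. In particular $\xi_n:=\xi_{J_n}(Y)=\xi_{J_n}(W)$.

**Step 2.** We show that the records are reliable.

Call a slot *correct* if $|Z_J|\ge2$. Call a block $Q$ of level $j\ge1$ *correct* if either
$$Z_Q\ge2\ \text{ and }\ \Delta_Q'\ge c_j,\qquad\text{or}\qquad Z_Q\le-2\ \text{ and }\ \Delta_Q'<c_{j-1}.$$
A correct block of level $j\ge0$ has $\Delta_Q\ge c_j$.

Given the past at the beginning of $S_Q$, the variable $Z_Q$ is normal with variance $A^216^j$. Its mean is at least $A^28^j/\pi$ if $\Delta_Q'\ge c_{j-1}$, and at most $-A^28^j/\pi$ if $\Delta_Q'<c_j$. Bounding the normal density and using Chebyshev's inequality, we get
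$$\mathbb P(Q\text{ is not correct})\le\frac4{\sqrt{2\pi}\,A4^j}+\frac{\pi^2}{A^24^j}\le\frac2{A4^j}.$$
The same bound holds for $j=0$.

Call a block of level $j\ge1$ *sound* if it and all its children are correct. A sound block has $\Delta_Q'\ge c_{j-1}$, and therefore $Z_Q\ge2$. The probability $p_j$ that a block of level $j$ is not sound is at most $258/(A4^j)$. Thus $\sum_jp_j<0.01$.

**Step 3.** We count the useful slots.

Call $J_n$ *useful* if $\xi_n>1$ and every block of level at least $1$ containing $J_n$ is sound. Let $\rho_j(n)$ be the proportion of $J_1,\dots,J_n$ that lie in unsound blocks of level $j$.

The soundness of a block of level $j$ is a fixed function of the increments of $W$ in that block. These events are therefore independent and equally likely, and $\rho_j(n)\to p_j$ almost surely.

Moreover, $\sup_n\rho_j(n)$ is at most the supremum of the running averages of their indicators. These averages form a reverse martingale, so Doob's $L^2$ inequality gives $\mathbb E\sup_n\rho_j(n)\le2\sqrt{p_j}$. This is summable in $j$. By dominated convergence, $\sum_j\rho_j(n)\to\sum_jp_j$ almost surely. Since $\mathbb P(\xi_1>1)>0.15$, the useful slots almost surely have lower density at least $1/10$.

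**Step 4.** We find a parameter with large likelihood.

Let $u_k=1$ if $Z_Q>0$ for all blocks $Q\supset J_k$, including $J_k$ itself, and let $u_k=0$ otherwise. Put
$$\theta^*=\frac{1+z(u)}2,\qquad f_n=F_n(z(u),y^n).$$
We have $u_k\le\mathbf 1_{\{y_k^n>0\}}$ for $k<n$, so $f_n\le u_n$ by Lemma 5.1(iii). As $u_n=1$ forces $\xi_n>1$, it follows that
$$f_n\xi_n-\tfrac12f_n^2\ge\tfrac12f_n\qquad\text{for every }n. \tag{5.7}$$

Suppose that $J_n$ is useful. Then $u_n=1$. For $k<n$, the largest block containing $J_k$ but not $J_n$ is a child of a sound block. Hence it is correct, and $|y_k^n|\ge1$ by (5.6). If $y_k^n\ge1$, then $u_k=1$, because the remaining blocks containing $J_k$ contain $J_n$ and are sound. So $u_k=0$ implies $y_k^n\le-1$, and Lemma 5.1(iii) gives $f_n=1$.

In $l_T(\theta^*)$, the terms involving $\eta$ contribute at least $-\eta|W_T|-2\eta T$. A slot that is unfinished at time $T$ contributes $o(T)$ almost surely. By (5.5), (5.7) and Step 3,
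$$\liminf_{T\to\infty}\frac{l_T(\theta^*)}T\ge\frac1{20(1+A^2)}-2\eta>0\quad a.s.$$
For $\theta\le1/2$ we have $\Gamma_t(\theta)=\eta\theta$, and so $l_T(\theta)\le W_T^2/(2T)=o(T)$. Hence $\theta_T>1/2$ for all large $T$. ∎

**Remark 5.5.** The parameter is easy to estimate in Theorems 5.3(b) and 5.4. Whenever $\partial_\theta b\ge\eta>0$, a minimizer $\tilde\theta_T$ of $|X_T-\int_0^Tb_t(\theta,X)dt|$ satisfies $|\tilde\theta_T-\theta_0|\le2|W_T|/(\eta T)$. It is strongly consistent and has error $O_{\mathbb P}(T^{-1/2})$. The slow rate and the inconsistency are therefore defects of the maximum likelihood method itself.
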